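# On the number of observations needed to estimate a spread rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to estimate the spread rate of a population with known growth rate $R_0$, uniformly over log-concave dispersal kernels. The answer is asymptotically exact, including the constant, as the relative error $\delta$ and the error probability $\beta$ tend to zero. It changes form at $R_0=e/2$. Above this value it is proportional to $\delta^{-\kappa}\log(1/\beta)$, where $\kappa>2$ is the spread rate of the standard exponential kernel, and the estimator based on the empirical moment generating function needs more observations by a power of $1/\beta$. We construct an optimal estimator, and also solve the problem for symmetric kernels and for isotropic planar kernels with log-concave distances.

*MSC:* primary 62G05; secondary 62C20, 92D40

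*Keywords:* Spread rate; Moment generating function; Log-concave density; Minimax lower bound

## 1. Introduction and results

A forecast of the speed of an invasion rests on finitely many measured displacements, and it is most sensitive to the rarest of them. We ask how many measurements are needed, whatever method is used to analyse them.

Let $X$ be the displacement of an offspring from its parent, with distribution function $F$, mean $\mu$ and moment generating function $M(t)=Ee^{tX}$. Put $t_0=\sup\{t:M(t)<\infty\}$. The growth rate $R_0>1$ is fixed and known throughout. In the integrodifference models of Weinberger (1982) the spread rate is

$$c_0=\inf_{t>0}Z(t),\qquad Z(t)=\frac1t\log(R_0M(t)).$$

We write $\tau$ for the minimizer.

Clark et al. (2001) replaced $M$ by its empirical version from $n$ independent observations, obtaining a function $Z_n$ and the estimator $\hat c_n=\inf_{t>0}Z_n(t)$. They proved asymptotic normality and the validity of the bootstrap for $\tau<t_0/2$. For $t_0/2<\tau<t_0$ they obtained a stable limit, at a slower rate, under a domain of attraction condition. They did not consider whether another estimator could do better.

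Some restriction on $F$ is needed to pose this question. Mixing in a very long exponential jump with a very small probability makes $c_0$ arbitrarily large without visibly changing the sample (cf. Bahadur and Savage, 1956). We impose log-concavity, with no bound on location, scale or any moment. This allows normal, Laplace and logistic kernels, and gamma and Weibull distances of shape at least one. It excludes fat-tailed kernels. We consider three models.

- **Model I.** $X$ has a log-concave density. Put $D=X$ and $\phi(r)=e^r$.
- **Model II.** $X$ has an even log-concave density. Put $D=|X|$ and $\phi(r)=\cosh r$.
- **Model III.** We observe a planar displacement whose length $D$ has a log-concave density and whose direction is uniform and independent of $D$. Here $X$ is the first coordinate and $\phi=I_0$ is the modified Bessel function (cf. Lewis et al., 2006).

In each model $M(t)=E\phi(tD)$. Let $N(\delta,\beta)$ be the least $n$ for which some estimator $c_n^*$ satisfies

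$$P\{|c_n^*-c_0|>\delta(c_0-\mu)\}\le\beta\quad\text{for every }F\text{ in the model}.\tag{1.1}$$

In the theorems of this section $\delta$ and $\beta$ tend to zero with no relation between them. For $\kappa>2$ and $\alpha=\kappa/(\kappa-1)$ define

$$K(\kappa)=\min_{q>0}\frac{1+q}{q}\left\{\frac{\Gamma(2-\alpha)\Gamma(q+\alpha)}{\Gamma(q+1)}\right\}^{\kappa-1}.$$

**Theorem 1.1.** *Let $\kappa>1$ solve $\kappa-1-\log\kappa=\log R_0$. In Model I, as $\delta,\beta\to0$,*

$$\frac{N(\delta,\beta)}{\log(1/\beta)}\sim
\begin{cases}
\dfrac{2\kappa}{(\kappa-1)^2(2-\kappa)}\,\delta^{-2}, & R_0<e/2,\\[2ex]
4\delta^{-2}\log(1/\delta), & R_0=e/2,\\[1ex]
K(\kappa)\left\{\dfrac{\kappa}{2(\kappa-1)^2\delta}\right\}^{\kappa}, & R_0>e/2.
\end{cases}$$

The exponent $\kappa$ is itself the spread rate of the standard exponential kernel. It is about $2.68$, $4.89$ and $7.64$ for $R_0=2$, $10$ and $100$. Thus at $R_0=10$, halving a small error takes about thirty times as many observations. For $R_0>e/2$, no estimator improves uniformly on the rate $n^{-1/\kappa}$, which is the power of $n$ that Theorem 1.3 of Clark et al. (2001) gives for the exponential kernel.

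In any of the models, let $F_*$ be the kernel for which $D$ is a standard exponential variable $Y$. Its moment generating function $M_*(t)$ is $(1-t)^{-1}$, $(1-t^2)^{-1}$ or $(1-t^2)^{-1/2}$, respectively. Put

$$\theta=\tau(F_*),\quad \kappa=\frac1{1-\theta},\quad \alpha=\frac1\theta,\quad J=\theta\{c_0(F_*)-\mu(F_*)\},\quad W_*=\frac{\phi(\theta Y)}{M_*(\theta)}.$$

In Model I this $\kappa$ is that of Theorem 1.1, and $J=(\kappa-1)^2/\kappa$. In Models II and III, $\theta$ is found by setting

$$\frac{2\theta^2}{1-\theta^2}+\log(1-\theta^2)$$

equal to $\log R_0$ and $2\log R_0$, respectively, and $J$ is $2\theta^2/(1-\theta^2)$ and $\theta^2/(1-\theta^2)$.

**Theorem 1.2.** *In Models II and III, as $\delta,\beta\to0$,*

$$\frac{N(\delta,\beta)}{\log(1/\beta)}\sim
\begin{cases}
2\operatorname{Var}(W_*)(J\delta)^{-2}, & \theta<1/2,\\
2V_\delta\,(J\delta)^{-2}, & \theta=1/2,\\
K(\kappa)\{\kappa B_\delta/(2J\delta)\}^{\kappa}, & \theta>1/2.
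\end{cases}$$

*In Model II, $V_\delta=\frac9{32}\log(1/\delta)$ and $B_\delta=(1-\theta^2)/2$. In Model III,*

$$V_\delta=\frac3{4\pi}\log\log(1/\delta),\qquad B_\delta=\left\{\frac{1-\theta^2}{2\pi(\kappa-1)\log(1/\delta)}\right\}^{1/2}.$$

The transition now occurs at $R_0=\frac34e^{2/3}\approx1.46$ in Model II and at $R_0=\frac{\sqrt3}2e^{1/3}\approx1.21$ in Model III.

Next we measure how far the empirical estimator is from the optimum. Let $\hat N(\delta,\beta)$ be the least $n_0$ such that $\hat c_n$ satisfies (1.1) for all $n\ge n_0$.

**Theorem 1.3.** *In Model I, as $\delta,\beta\to0$,*

$$\hat N(\delta,\beta)\ge\delta^{-\kappa}\beta^{1-\kappa+o(1)}.$$

*In particular, $\hat N/N\ge\beta^{1-\kappa+o(1)}\to\infty$ if $R_0>e/2$.*

The closest later work we know concerns the mean of a heavy-tailed variable. Catoni (2012) obtained the Gaussian constant under a variance bound, and Devroye et al. (2016) gave lower bounds when the variance is infinite. Degenne and Mathieu (2024) derived lower bounds from Chernoff information, as we do. Van Parys and Zwart (2025) found optimal one-sided estimators for regularly varying laws, and van Parys and Zwart (2026) obtained sharp constants over moment classes by convex duality.

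Our models are not convex, $c_0$ is not linear in $F$, and no moment bound is given. What replaces such a bound is that the tilt of $F$ at $\tau$ always has relative entropy $\log R_0$. Relative entropy governs the sample size for importance sampling at fixed accuracy (Chatterjee and Diaconis, 2018). Lemma 3.2 shows that in our models it also gives sharp bounds for the tail and the variance of the weights. Its proof uses the sign change method of Karlin et al. (1961) and Barlow and Marshall (1964). See Brazitikos and Chasapis (2024) for another use of that method for Cramér transforms.

## 2. An optimal estimator

Put $a=\min(\alpha,2)$, $\nu=a/(a-1)=\max(\kappa,2)$ and, for $p>0$ and $0<\lambda<1$,

$$b(p)=\frac{\Gamma(p+a)}{\Gamma(p)},\qquad \chi_p(u)=(1+u)^{-p}-1+pu,\qquad \Psi_p(\lambda)=E\chi_p(\lambda(W_*-1)).$$

The function $(1+1/p)\{b(p)/p\}^{\nu-1}$ tends to infinity at $0$ and $\infty$. Let $q$ minimize it, so that $q=1$ when $a=2$. Differentiation gives

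$$\frac{qb'(q)}{b(q)}=\frac{q+a}{1+q}.\tag{2.1}$$

By convexity, $\Psi_q(\lambda)/\lambda$ increases continuously from $0$. For small $\delta$ we can therefore define $\lambda$ and $\varepsilon$ by

$$\frac{a\Psi_q(\lambda)}{q\lambda}=2J\delta,\qquad \varepsilon=\frac{a-1}{1+q}\Psi_q(\lambda).\tag{2.2}$$

We use $m+n$ observations, and set

$$n=\lceil\varepsilon^{-1}\log(3/\beta)\rceil,\qquad m=\lceil n/\log(1/\delta)\rceil,\qquad \rho=m^{-1}\log(6m/\beta).$$

The first $m$ observations locate $\tau$. Let $F_m$ be the empirical distribution function of $X_1,\dots,X_m$, and let a bar denote a survival function. Define the winsorized distribution $\tilde F$ by

$$1-\tilde F(x)=\bar F_m(x)\,I\{\bar F_m(x)>4\rho\}.$$

Let $\tilde Z$ be the function $Z$ computed from $\tilde F$, and $\tilde\tau$ its minimizer. If there is none, take $\tilde\tau=1$.

The remaining observations estimate $M(\tilde\tau)$. Let $\check M>0$ be the unique solution of

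$$\sum_{m<i\le m+n}\log\left\{1-\lambda+\lambda\phi(\tilde\tau D_i)/\check M\right\}=n\varepsilon,\tag{2.3}$$

and put

$$\tilde c=\frac{\log(R_0\check M)+J\delta}{\tilde\tau}.$$

Equation (2.3) is of the kind used by Catoni (2012) and in the betting bounds of Waudby-Smith and Ramdas (2024).

**Theorem 2.1.** *In each model, for every $\eta>0$ there is $\delta_0>0$ such that, for all $\delta<\delta_0$, $0<\beta<1$ and $F$ in the model,*

$$P\{|\tilde c-c_0|>(1+\eta)\delta(c_0-\mu)\}\le\beta.\tag{2.4}$$

*Moreover, the interval $\tilde c\pm(1+\eta)J\delta/\tilde\tau$ covers $c_0$ with probability at least $1-\beta$.*

The estimator $\tilde c$ is tuned to the worst case. In Model I with $R_0>e/2$ it can be made to agree with $\hat c_{m+n}$ at the kernels covered by the central limit theorem of Clark et al. (2001). Let $\mathcal C$ be the set of distributions $G$ in the model that satisfy

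$$\sup_x\left|\bar F_m(x)^{1/2}-\bar G(x)^{1/2}\right|\le\rho^{1/2}.\tag{2.5}$$

Put $c^\#=\hat c_{m+n}$ if $|\hat c_{m+n}-c_0(G)|\le\delta\{c_0(G)-\mu(G)\}$ for all $G\in\mathcal C$, and $c^\#=\tilde c$ otherwise.

**Theorem 2.2.** *In Model I with $R_0>e/2$, the bound (2.4) also holds for $c^\#$. For each fixed $F$ in the model with $\tau<t_0/2$, we have $P\{c^\#=\hat c_{m+n}\}\to1$ as $\delta,\beta\to0$.*

## 3. Proofs

Except in the proof of Theorem 2.2, the constants $C$ and all $O$ and $o$ terms are uniform over the kernels of the model.

Let $H(t)=tM'(t)/M(t)-\log M(t)$. This is the relative entropy of the tilted law $e^{tx}\,dF(x)/M(t)$ with respect to $F$. It increases strictly from $0$, and

$$Z'(t)=t^{-2}\{H(t)-\log R_0\}.\tag{3.1}$$

Log-concavity gives $t_0>0$. If $t_0<\infty$, it also shows that the density of $D$ is at least a constant multiple of $e^{-t_0x}$ for large $x$, so $M(t_0-)=\infty$ in all three models. Whether or not $t_0$ is finite, the tilted mass of $(x,\infty)$ therefore tends to $1$ as $t\uparrow t_0$ whenever $F(x)<1$. Since $F$ is continuous, $H(t_0-)=\infty$. Thus $\tau$ exists, $\tau<t_0$, and

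$$H(\tau)=\log R_0.\tag{3.2}$$

Put $A=\phi'/\phi$, define $\psi$ by $\psi(\phi(r))=r\phi'(r)$, and let $\omega(v)=\psi(v)/v-\log v$. Here $r$ is real in Model I and positive in the other models, where the functions extend to $r=0$ by continuity.

**Lemma 3.1.** *The function $A$ is nondecreasing and concave, with $0<A\le1$. The function $\psi'$ is concave, and $1/C\le v\psi''(v)\le C$. The function $\omega$ is nonnegative and nondecreasing; it vanishes in Model I and tends to infinity in Model III.*

**Proof.** In Model I, $A=1$ and $\psi(v)=v\log v$. In Model II, $A=\tanh$. In Model III, $A$ and $A'$ are the mean and variance of a tilted cosine, so $0<A<1$ and $A'>0$. Bessel's equation gives $A'=1-A^2-A/r$. Differentiating twice, we find that $A'''=-2A'^2-4AA'/r<0$ at any positive zero of $A''$. Since $A=r/2-r^3/16+\cdots$, the function $A''$ starts negative and cannot have a first zero.

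In Models II and III, $\phi'(r)$ is a constant multiple of $r\prod_l(1+r^2/j_l^2)$, with $j_l>0$ and $j_l\sim\pi l$ (Watson, 1944, Chapter XV). Hence

$$\psi'(\phi(r))=1+\frac{r\phi''(r)}{\phi'(r)}=2+\sum_l\frac{2r^2}{r^2+j_l^2}.$$

This is concave and increasing in $r^2$, while $\phi$ is convex and increasing in $r^2$. So $\psi'$ is concave. At $v=\phi(r)$,

$$v\psi''(v)=\frac{4r}{A(r)}\sum_l\frac{j_l^2}{(r^2+j_l^2)^2},$$

and the two factors are of exact orders $1+r$ and $(1+r)^{-1}$.

Finally, $\omega(\phi(r))=rA(r)-\log\phi(r)$ vanishes at $0$ and has derivative $rA'(r)\ge0$. In Model III it equals $\frac12\log r+O(1)$ as $r\to\infty$. □

The survival function of a log-concave density is log-concave. We may therefore write $\tau D=g(Y)$, where $g$ is concave and strictly increasing on $(0,\infty)$. Put

$$w(y)=\frac{\phi(g(y))}{M(\tau)},\qquad w_*(y)=\frac{\phi(\theta y)}{M_*(\theta)},\qquad W=w(Y).$$

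Then $W_*=w_*(Y)$ and $EW=EW_*=1$. The next lemma shows that $F_*$ is extremal in three ways.

**Lemma 3.2.** *In each model:*

(i) $\limsup_{y\to\infty}\sup_F w(y)/w_*(y)\le1$, *and* $W\le CW_*$;

(ii) $\operatorname{Var}W\le\operatorname{Var}W_*$ *if* $\theta<1/2$;

(iii) $\tau(c_0-\mu)\ge J$.

**Proof.** In this proof write $M=M(\tau)$ and $M_*=M_*(\theta)$.

*Step 1: $M\ge M_*$.* In Model I the assertions are invariant under translation of $X$, so we arrange that $M=M_*$.

In the other models choose $\theta_1\in(0,1)$ with $M_*(\theta_1)=M$, and put $U=\phi(g(Y))$ and $U_1=\phi(\theta_1Y)$. The function $g(y)-\theta_1y$ is concave with a nonnegative limit at $0$. Thus $U_1-U$, which has mean zero, is first nonpositive and then nonnegative as $Y$ increases. Since $\psi$ is convex and $\psi'(U)$ increases with $Y$,

$$E\psi(U_1)-E\psi(U)\ge E\psi'(U)(U_1-U)\ge0.$$

Now $H(\tau)=E\psi(U)/M-\log M$. Writing $H_*$ for the function $H$ of $F_*$, we obtain $H_*(\theta_1)\ge H(\tau)=H_*(\theta)$. Hence $\theta_1\ge\theta$ and $M\ge M_*$. As $\mu=0$ and $\tau c_0=\log(R_0M)$, this proves (iii) in Models II and III.

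*Step 2: two comparisons.* Define $z(y)\ge\theta y$ by $\phi(z(y))=Mw_*(y)$. Then $z'=\theta A(\theta y)/A(z)$ and

$$\frac{z''}{z'}=\theta A(\theta y)\left\{\frac{A'}{A^2}(\theta y)-\frac{A'}{A^2}(z)\right\}\ge0,$$

because $A'/A^2$ is nonincreasing by Lemma 3.1. So $u=g-z$ is concave, and it has the sign of $w-w_*$.

Let $k(v)=\psi(Mv)/M-\log M$. By (3.2), $Ek(W)=\log R_0$. Also

$$Ek(W_*)=EW_*\log W_*+EW_*\omega(MW_*).$$

The right side is nondecreasing in $M$ and equals $\log R_0$ at $M=M_*$. Thus

$$Ek(W)\le Ek(W_*),\quad\text{with equality in Model I}.\tag{3.3}$$

By Lemma 3.1, $k'$ is concave and $1/C\le vk''(v)\le C$.

*Step 3: the tail.* Suppose that $u(L)>0$ for some $L\ge5$, and let $y_1=\inf\{y>0:u(y)>0\}$. By concavity, $u(y)$ has the sign of $y-y_1$ on $(0,L]$, and there

$$|u(y)|\ge|y-y_1|\,u(L)/L.\tag{3.4}$$

Convexity of $k$, (3.3) and $EW=EW_*$ give

$$E\big[\{k'(W_*)-k'(w_*(y_1))\}(W-W_*)\big]\le0.\tag{3.5}$$

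The integrand is nonnegative on $\{Y\le L\}$. On $\{Y>L\}$ it is at least $-CYW_*$, so that event contributes at least $-CLe^{-(1-\theta)L}$.

One of the intervals $[1,2]$ and $[4,5]$ is at distance at least $1$ from $y_1$. For $y$ in that interval, convexity of $\log\phi$ gives $|\log w_*(y)-\log w_*(y_1)|\ge\log\phi(\theta)$. The expression in braces in (3.5) therefore has modulus at least $1/C$ there. Since $z(y)\ge\theta$, we also have

$$|\log w(y)-\log w_*(y)|\ge A(\theta/2)\min\{|u(y)|,\theta/2\}.$$

By (3.4), the interval contributes at least $\min\{u(L)/L,1\}/C$ to (3.5). Hence

$$\min\{u(L)/L,1\}\le CLe^{-(1-\theta)L}.$$

As $A\le1$, it follows that $\log\{w(L)/w_*(L)\}\le CL^2e^{-(1-\theta)L}$ for all $L\ge L_0$, with $L_0$ independent of $F$. This bound is trivial when $u(L)\le0$. Since $w$ is increasing and $w_*\ge1/M_*$, both parts of (i) follow.

*Step 4: moments.* Put $\Delta(v)=P\{W>v\}-P\{W_*>v\}$. Then $\int\Delta=0$, and $\int k'\Delta\le0$ by (3.3). If $\Delta$ is nowhere positive, $W$ and $W_*$ have the same law.

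Otherwise $\{\Delta>0\}$ is the union of the intervals $(w_*(y),w(y))$ over $y$ in the interval $\{u>0\}$. By continuity this union is an interval $(v_1,v_2)$, with $v_1\ge1/M_*$. We have $v_2<\infty$, since otherwise $\int\{k'-k'(v_1)\}\Delta>0$.

Suppose $f'$ is a convex function of $k'$. Choose $a_1,b_1$ so that $f'-a_1-b_1k'$ vanishes at $v_1$ and $v_2$. Its product with $\Delta$ is nonpositive, so

$$Ef(W)-Ef(W_*)=\int f'\Delta\le b_1\int k'\Delta.$$

Because $k'$ is concave and increasing, this applies to $f(v)=v^2$ with $b_1>0$, which proves (ii). In Model I it also applies to $f(v)=\log v$, since $1/v=Me^{1-k'(v)}$, and the right side is then zero. Thus

$$\tau(c_0-\mu)=\log R_0-E\log W\ge\log R_0-E\log W_*=J.\qquad\square$$

Put $\xi=\tau X-\log M(\tau)$. Then $Ee^\xi=1$ and $E\xi e^\xi=\log R_0$.

**Lemma 3.3.** *We have $E|\xi|\le C$, and $Ee^{p\xi}\le C_p$ for $0<p<\alpha$. In Models II and III, $1\le M(\tau)\le C$. For some $s_0>0$ independent of $F$, and $|s-1|\le s_0$,*

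$$\frac1C\le\frac{d}{ds}H(s\tau)\le C,\qquad \frac{(s-1)^2}{C}\le\tau\{Z(s\tau)-c_0\}\le C(s-1)^2.\tag{3.6}$$

**Proof.** Let $x_0=3(1+\log R_0)$. Each of the events $\{\xi>x_0\}$ and $\{\xi<-x_0\}$ contributes at most $1/3$ to $Ee^\xi$. So $P\{|\xi|\le x_0\}\ge e^{-x_0}/3$.

A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). In Models I and II this gives $\operatorname{Var}\xi\le C$, and Chebyshev's inequality then gives $|E\xi|\le C$.

In Model III, $EWI\{W\ge1/2\}\ge1/2$. If $M(\tau)\ge2$, then

$$\log R_0=EW\log W+EW\omega(M(\tau)W)\ge\tfrac12\omega(M(\tau)/2),$$

so $M(\tau)\le C$ by Lemma 3.1. In Models II and III, $E\xi=-\log M(\tau)$, so both bounds hold in both models. As $E\xi^+\le1$, we have $E|\xi|\le C$ in all cases.

In Model I, $e^\xi=W$. In the other models, $e^\xi\le e^{\tau D}\le C_\eta W^{1+\eta}$ for every $\eta>0$. The bound on $Ee^{p\xi}$ now follows from Lemma 3.2(i).

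For a large constant $x_1$,

$$P\{-x_1\le\xi\le\tfrac12\log R_0\}\ge1-R_0^{-1/2}-E|\xi|/x_1\ge1/C.$$

The derivative of $H(s\tau)$ at $s=1$ equals $E(\xi-\log R_0)^2e^\xi$, which is thus at least $1/C$. The first three derivatives of $\log Ee^{s\xi}$ are uniformly bounded near $s=1$. This proves the first part of (3.6), and (3.1) gives the second. □

In particular, $\tau\le\theta t_0$ for every kernel. So the condition $\tau<t_0/2$ of Clark et al. (2001) holds throughout Model I if and only if $R_0<e/2$.

In the next lemma $m$ and $\rho<1/4$ are arbitrary.

**Lemma 3.4.** *With probability at least $1-2me^{-m\rho}$, (2.5) holds for $G=F$. Every $G$ satisfying (2.5) satisfies*

$$|\tilde F-G|\le3\rho^\gamma\bar G^{1-\gamma},\qquad0\le\gamma\le1/2.\tag{3.7}$$

*If (2.5) holds for $F$, $0<\gamma<1/\nu$, and $\rho$ and $|s-1|$ are below constants depending on $\gamma$, then*

$$|\tilde\tau/\tau-1|+\tau|\tilde Z(s\tau)-Z(s\tau)|\le C\rho^\gamma.\tag{3.8}$$

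**Proof.** The variables $\bar F(X_i)$ are uniform. Let $G_m$ be their empirical distribution function. If (2.5) fails, then either $G_m(u)\ge j/m$ at $\sqrt u=\sqrt{j/m}-\sqrt\rho$ for some $1\le j\le m$, or $G_m(u)\le j/m$ at $\sqrt u=\sqrt{j/m}+\sqrt\rho$ for some $0\le j<m$. The relative entropy between Bernoulli laws with parameters $p$ and $u$ is at least $(\sqrt p-\sqrt u)^2$. By Chernoff's bound, each of these events has probability at most $e^{-m\rho}$.

Where $\bar F_m>4\rho$, (2.5) gives $\bar G\ge\rho$ and $|\tilde F-G|\le3(\rho\bar G)^{1/2}$. Elsewhere $|\tilde F-G|=\bar G\le9\rho$. In both cases $|\tilde F-G|\le3\min\{\bar G,(\rho\bar G)^{1/2}\}$, which implies (3.7).

Choose $p<\alpha$ with $p(1-\gamma)>1$. Lemma 3.3 gives $P\{\xi>x\}\le\min(1,Ce^{-px})$. Integrate (3.7), in the scale of $\xi$, against $se^{sx}$ and $(1+sx)e^{sx}$. For $s$ near $1$, this shows that replacing $F$ by $\tilde F$ changes the expectations of $e^{s\xi}$ and $\xi e^{s\xi}$ by $O(\rho^\gamma)$. The same is then true of $\log M(s\tau)$ and $H(s\tau)$. Now (3.8) follows from (3.1), (3.2) and (3.6). □

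**Lemma 3.5.** *There is a slowly varying function $\ell$ such that $\Psi_p(\lambda)\sim b(p)\lambda^a\ell(1/\lambda)$ as $\lambda\to0$, for every $p>0$. Under (2.2), $1/\varepsilon$ is asymptotic to the right side in Theorem 1.1 or 1.2, and $\log(1/\lambda)\sim(\nu-1)\log(1/\delta)$.*

**Proof.** Using $I_0(r)\sim e^r(2\pi r)^{-1/2}$ in Model III, we get $P\{W_*>v\}\sim\{B(v)/v\}^\alpha$, where $B(v)$ is

$$1-\theta,\qquad\frac{1-\theta^2}2,\qquad\left\{\frac{1-\theta^2}{2\pi\log v}\right\}^{1/2}$$

in the three models.

Suppose $\alpha<2$. The event $\{W_*<1\}$ contributes $O(\lambda^2)$ to $\Psi_p(\lambda)$. By dominated convergence and Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), the rest is

$$\int_0^\infty\chi_p'(u)P\{W_*>1+u/\lambda\}\,du\sim P\{W_*>1/\lambda\}\int_0^\infty\chi_p'(u)u^{-\alpha}\,du.$$

Integration by parts turns the last integral into a beta integral, equal to $b(p)\Gamma(2-\alpha)/(\alpha-1)$. So we take $\ell=\Gamma(2-\alpha)B^\alpha/(\alpha-1)$.

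Suppose $\alpha\ge2$, and put $V(v)=E(W_*-1)^2I\{W_*\le v\}$. For $\alpha>2$ this tends to $\operatorname{Var}W_*$, which is $\theta^2/(1-2\theta)$ in Model I. For $\alpha=2$, direct integration gives $V(v)\sim2B^2\log v$ in Models I and II, and $V(v)\sim\frac3{4\pi}\log\log v$ in Model III. In every case $V$ is slowly varying and $vEW_*I\{W_*>v\}=o(V(v))$. Split the expectation defining $\Psi_p$ at $W_*=\eta/\lambda$. Use Taylor's formula below this level and $\chi_p(u)\le pu$ above it. Letting $\lambda\to0$ and then $\eta\to0$ gives the first assertion with $\ell=V/2$.

Now (2.2) gives the relation for $\log(1/\lambda)$, and

$$\frac1\varepsilon\sim\nu\,\frac{1+q}q\left\{\frac{a\,b(q)\,\ell(1/\lambda)}q\right\}^{\nu-1}(2J\delta)^{-\nu}.$$

This equals $2V(1/\lambda)(J\delta)^{-2}$ for $\alpha\ge2$, and $K(\kappa)\{\kappa B(1/\lambda)/(2J\delta)\}^\kappa$ for $\alpha<2$. Substituting the values of $V$, $B$ and $J$ completes the proof. □

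**Proof of Theorem 2.1.** We have $\rho\le C\varepsilon\log^2(1/\delta)=\delta^{\nu+o(1)}$, uniformly in $\beta$. Apply Lemma 3.4 with $\gamma=4/(5\nu)$. For small $\delta$, with probability at least $1-\beta/3$, (2.5) holds for $F$ and

$$|\tilde\tau/\tau-1|\le\delta^{3/4}.\tag{3.9}$$

Condition on a first sample with these properties. Put

$$x=2(1+\eta)J\delta,\qquad W'=(1+x)\phi(\tilde\tau D)/M(\tilde\tau).$$

We claim that

$$E\chi_q(\lambda(W'-1))\le(1+o(1))\Psi_q(\lambda).\tag{3.10}$$

First,

$$|\log W'-\log W|\le C\delta^{3/4}(1+|\log W|).\tag{3.11}$$

In Model I this follows from Lemma 3.3 and $W'=(1+x)e^{s\xi}/Ee^{s\xi}$, where $s=\tilde\tau/\tau$. In the other models we use $A\le1$, $M(s\tau)=M(\tau)^sEe^{s\xi}$, $M(\tau)\le C$ and the resulting bound $\tau D\le C(1+|\log W|)$.

If $\alpha>2$, then (3.11) and $W\le CW_*$ give $E(W'-W)^2=o(1)$. For $u\ge-\lambda$,

$$\chi_q(u)\le\tfrac12q(q+1)(1-\lambda)^{-q-2}u^2.$$

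So (3.10) follows from Lemmas 3.2(ii) and 3.5.

If $\alpha\le2$, then $\lambda^2=o(\Psi_q(\lambda))$. Fix $\zeta>0$. By Lemma 3.2(i) and (3.11), there is $L$ such that, for small $\delta$,

$$W'-1\le(1+\zeta)(W_*-1)\quad\text{on }\{L<Y\le2\kappa\log(1/\lambda)\}.$$

Since $\chi_q''$ decreases, $\chi_q((1+\zeta)u)\le(1+\zeta)^2\chi_q(u)$ for $u\ge0$. The part of this event where $W'\ge1$ therefore contributes at most $(1+\zeta)^2\Psi_q(\lambda)$. The events $\{W'<1\}$ and $\{Y\le L\}$ contribute $O(\lambda^2)$. So does the remaining event, because $\chi_q(u)\le qu$ for $u\ge0$ and $W'\le Ce^{(1+\theta)Y/2}$. As $\zeta$ is arbitrary, (3.10) holds.

The left side of (2.3) decreases in $\check M$. With $M(\tilde\tau)$ in place of $\check M$, its exponential has mean one. Markov's inequality gives

$$P\{\check M\ge M(\tilde\tau)\}\le e^{-n\varepsilon}\le\beta/3.$$

By (2.2), $q\lambda x=(1+\eta)a\Psi_q(\lambda)$ and $(a-1)\Psi_q(\lambda)=(1+q)\varepsilon$. Hence (3.10) gives, for small $\delta$,

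$$\begin{aligned}
P\{\check M\le M(\tilde\tau)/(1+x)\}&\le e^{qn\varepsilon}\left[E\{1+\lambda(W'-1)\}^{-q}\right]^n\\
&\le\exp\left(n\{q\varepsilon-q\lambda x+(1+o(1))\Psi_q(\lambda)\}\right)\le e^{-n\varepsilon}\le\beta/3.
\end{aligned}$$

Outside these two events, $|\tilde c-Z(\tilde\tau)|\le(1+2\eta)J\delta/\tilde\tau$. By (3.6) and (3.9), $\tau\{Z(\tilde\tau)-c_0\}=O(\delta^{3/2})$. Thus, with probability at least $1-\beta$,

$$\max(\tau,\tilde\tau)\,|\tilde c-c_0|\le(1+3\eta)J\delta.$$

Replacing $\eta$ by $\eta/3$ and using Lemma 3.2(iii) proves both assertions. □

**Proof of Theorems 1.1 and 1.2.** Fix $0<\eta<1$. Since $m=o(n)$, Theorem 2.1 gives

$$N((1+\eta)\delta,\beta)\le(1+o(1))\,\varepsilon^{-1}\log(1/\beta).\tag{3.12}$$

For the lower bound write $\Psi_p=\Psi_p(\lambda)$ and

$$T=1-\lambda+\lambda\phi(\theta D)/M_*(\theta).$$

Let $Q_0$ be the law of one observation under $F_*$. For $p>0$ define the probability law

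$$dQ_p=\frac{T^{-p}}{1+\Psi_p}\,dQ_0.$$

As a function of $D$, $T$ is increasing and is a sum of log-convex functions, hence log-convex. So every $Q_p$ belongs to the model. We show that $Q_0$ and $Q_{q+1}$ have separated spread rates but cannot be distinguished reliably.

By Lemma 3.5, $\Psi_{q+1}/\Psi_q\to1+a/q$. Under $Q_{q+1}$ we have $ET=(1+\Psi_q)/(1+\Psi_{q+1})$, so

$$\frac{M(\theta)}{M_*(\theta)}=1-\frac{\Psi_{q+1}-\Psi_q}{\lambda(1+\Psi_{q+1})}=1-(2+o(1))J\delta.$$

Since $c_0\le Z(\theta)$,

$$c_0(Q_{q+1})\le c_0(Q_0)-(2+o(1))J\delta/\theta.$$

Dominated convergence gives $\mu(Q_{q+1})\to\mu(Q_0)$, so $c_0-\mu\le J/\theta+o(1)$ under both laws. The two intervals $c_0\pm(1-\eta)\delta(c_0-\mu)$ are therefore disjoint for small $\delta$.

Now let $n=\lfloor(1-\eta)\varepsilon^{-1}\log(1/\beta)\rfloor$, so that $n\Psi_q\to\infty$. Put $S=\sum_{i\le n}\log T_i$, and consider sampling from the intermediate law $Q_q$. For $|u|<q$,

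$$\frac{\log Ee^{-uS}}{n\Psi_q}=\frac1{\Psi_q}\log\frac{1+\Psi_{q+u}}{1+\Psi_q}\to\frac{b(q+u)}{b(q)}-1.$$

Markov's inequality, with small $u$ of either sign, shows that $S/(n\Psi_q)\to-b'(q)/b(q)$ in probability. By (2.1) and (2.2),

$$\log\frac{dQ_0^n}{dQ_q^n}=qS+n\log(1+\Psi_q)=-n\varepsilon(1+o_P(1))$$

and

$$\log\frac{dQ_{q+1}^n}{dQ_q^n}=-S+n\log\frac{1+\Psi_q}{1+\Psi_{q+1}}=-n\varepsilon(1+o_P(1)).$$

Eventually both likelihood ratios exceed $e^{-(1+\eta)n\varepsilon}$ on a set of $Q_q^n$-probability at least $1/2$. The two error probabilities of any test between $Q_0^n$ and $Q_{q+1}^n$ then sum to at least

$$\tfrac12e^{-(1+\eta)n\varepsilon}\ge\tfrac12\beta^{1-\eta^2}>2\beta.$$

An estimator that satisfies (1.1) with $(1-\eta)\delta$ in place of $\delta$, using at most $n$ observations, would give a test with error sum at most $2\beta$. Hence

$$N((1-\eta)\delta,\beta)\ge(1-\eta)\,\varepsilon^{-1}\log(1/\beta).\tag{3.13}$$

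By Lemma 3.5, $\varepsilon(s\delta)/\varepsilon(\delta)\to s^\nu$ for $s>0$. Letting $\eta\to0$ in (3.12) and (3.13) gives $N(\delta,\beta)\sim\varepsilon^{-1}\log(1/\beta)$, and Lemma 3.5 identifies this with the stated expressions. □

**Proof of Theorem 1.3.** We may assume that $m=\hat N(\delta,\beta)$ is finite. Take $F=F_*$, so that $c_0=\kappa$, and put

$$\delta_1=(\kappa-1)\delta,\qquad c_1=\kappa+2\delta_1,\qquad t_1=\theta-\delta^{1/4},$$

$$y_0=c_1+t_1^{-1}\log(1+3mt_1\delta_1),\qquad y=\max\{y_0,\log(4m)\}.$$

By Theorem 1.1, $m\ge\delta^{-\nu}$ eventually. Hence $\rho=m^{-1}\log(16m)\le\delta^{\nu+o(1)}$. For $\beta<1/8$, with probability at least $1/2$ the first $m$ observations satisfy all three of

$$\text{(2.5) for }G=F,\qquad \hat c_m\ge\kappa-\delta_1,\qquad \max_{i\le m}X_i\le y.$$

Suppose that they do and that $X_{m+1}>y$. We show that $\hat c_{m+1}\ge c_1$, that is,

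$$me^{t(Z_m(t)-c_1)}+R_0e^{t(X_{m+1}-c_1)}\ge m+1\quad\text{for all }t>0.\tag{3.14}$$

Let $t\le t_1$. As in (3.9), $t_1<\tilde\tau$. By (3.6) and (3.8),

$$Z_m(t)\ge\tilde Z(t)\ge\tilde Z(t_1)\ge\kappa+\delta^{1/2}/C-C\delta^{3/4}\ge c_1,$$

which gives (3.14). Let $t\ge t_1$. The first term of (3.14) is at least $m-3mt\delta_1$, and the second is at least $(1+3mt_1\delta_1)^{t/t_1}\ge1+3mt\delta_1$. So (3.14) holds here too.

The $m+1$ choices for the position of the single observation above $y$ give disjoint events. Applying (1.1) to $\hat c_{m+1}$, we get

$$\beta\ge\tfrac12me^{-y}=\tfrac12\min\{me^{-y_0},1/4\}.$$

Thus $me^{-y_0}\le2\beta$, which implies $(m\delta)^{1-1/t_1}\le C\beta\delta$. Equivalently,

$$m\ge\delta^{-1}(C\beta\delta)^{-t_1/(1-t_1)}.$$

The theorem follows because $t_1/(1-t_1)=\kappa-1+O(\delta^{1/4})$. □

**Proof of Theorem 2.2.** On the event used to prove (2.4) we have $F\in\mathcal C$. Both possible values of $c^\#$ then have the required accuracy, which proves the first assertion.

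Fix $F$ with $\tau<t_0/2$, and choose $p\in(2\tau,t_0)$ and $\gamma\in(1/\kappa,1/2)$. We work on the event $F\in\mathcal C$, whose probability tends to one. There are $x_1<x_2$ with

$$\bar F(x_2)<e^{-p(x_2-x_1)}\bar F(x_1).$$

By (2.5), this inequality holds for every $G\in\mathcal C$ when $\delta$ is small. Log-concavity then gives $\bar G(x)\le\min\{1,e^{-p(x-x_2)}\}$.

Apply (3.7) to both $F$ and $G$. Since $p(1-\gamma)>\tau$, their moment generating functions differ by $O(\rho^\gamma)=o(\delta)$ on a fixed neighbourhood of $\tau$, uniformly in $G\in\mathcal C$. By (3.1), each function $Z$ first decreases and then increases. Hence $\tau(G)\to\tau$ and $c_0(G)=c_0(F)+o(\delta)$, uniformly. Lemma 3.2(iii) shows that $c_0(G)-\mu(G)$ stays bounded away from zero.

Finally, $Z''(\tau)>0$ and $\tau<t_0/2$, so Theorem 1.2 of Clark et al. (2001) gives $\hat c_{m+n}-c_0(F)=O_P(n^{-1/2})$. This is $o_P(\delta)$ because $\kappa>2$. The condition under which $c^\#=\hat c_{m+n}$ therefore holds with probability tending to one. □

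## References

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122.

Barlow, R.E., Marshall, A.W., 1964. Bounds for distributions with monotone hazard rate, I. Ann. Math. Statist. 35, 1234–1257.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press, Cambridge.

Brazitikos, S., Chasapis, G., 2024. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. 48, 1148–1185.

Chatterjee, S., Diaconis, P., 2018. The sample size required in importance sampling. Ann. Appl. Probab. 28, 1099–1135.

Clark, J., Horváth, L., Lewis, M., 2001. On the estimation of spread rate for a biological population. Statist. Probab. Lett. 51, 225–234.

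Degenne, R., Mathieu, T., 2024. Information lower bounds for robust mean estimation. arXiv:2403.01892.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44, 2695–2725.

Karlin, S., Proschan, F., Barlow, R.E., 1961. Moment inequalities of Pólya frequency functions. Pacific J. Math. 11, 1023–1033.

Lewis, M.A., Neubert, M.G., Caswell, H., Clark, J.S., Shea, K., 2006. A guide to calculating discrete-time invasion rates from data. In: Conceptual Ecology and Invasion Biology. Springer, Dordrecht, pp. 169–192.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307–358.

van Parys, B.P.G., Zwart, B., 2025. Robust mean estimation for optimization: the impact of heavy tails. arXiv:2503.21421.

van Parys, B.P.G., Zwart, B., 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

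Watson, G.N., 1944. A Treatise on the Theory of Bessel Functions, 2nd Edition. Cambridge University Press, Cambridge.

Waudby-Smith, I., Ramdas, A., 2024. Estimating means of bounded random variables by betting. J. Roy. Statist. Soc. Ser. B 86, 1–27.

Weinberger, H.F., 1982. Long-time behavior of a class of biological models. SIAM J. Math. Anal. 13, 353–396.
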